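\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\oW}{\overline{\mathbf{W}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Mean Field Limit of Stochastic Gradient Descent\\ in Multilayer Networks with ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a wide multilayer network still follow a mean field limit when its activation has a kink? The limit was predicted by Nguyen, who tested it mostly on ReLU networks, but the existing proofs need an activation with a Lipschitz derivative. We prove it for ReLU networks of any depth, on any finite time horizon, and for general sub-Gaussian initial weights, including i.i.d.\ ones. There are two regimes. For plain SGD, it is enough that the inputs are spread out along rays and that the neurons carry suitably graded thresholds, which can be arbitrarily small. The error is then $(1/n+\alpha)^{1/2-o(1)}$ for width $n$ and step size $\alpha$. If instead the biases receive Gaussian noise of any fixed positive strength, the limit holds at a polynomial rate for every bounded data distribution, including finite training sets, and for a broad class of piecewise smooth activations. With neither thresholds nor noise, the prediction can fail.
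\end{abstract}

\section{Introduction}

Nguyen \cite{Ngu19} predicted that a suitably scaled multilayer network, trained by stochastic gradient descent (SGD), follows a deterministic evolution as its widths grow and its step size vanishes. This evolution is the \emph{mean field (MF) limit}. The derivation was heuristic, and most of the supporting experiments used the ReLU, $\sigma(h)=\max(h,0)$.

The prediction has since become a theorem, in greatest generality through the work of Nguyen and Pham \cite{NP23}. That theorem needs a Lipschitz backward pass, so it excludes the ReLU. In this paper we prove the prediction for ReLU networks of any depth, with rates. All our hypotheses concern the data, the initialization and the algorithm. Nothing is assumed about the trajectory.

\subsection{Notations, definitions and conventions}

We write $[m]=\{1,\dots,m\}$ and $u\wedge v=\min(u,v)$. The length of an interval $I$ is $|I|$, and $\Var_I u$ is the total variation of a function $u$ on $I$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Hilbert space in which their arguments lie. A data point is $z=(x,y)\sim\cP$, with $x\in\R^d$.

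We fix a number $L\ge1$ of hidden layers, a horizon $T>0$, a temperature $\tau\ge0$ and a constant $K\ge2$. The letter $C$ denotes a constant that can vary between occurrences. It depends on $K,L,T,\tau$ and on the parameters fixed in the argument at hand, but never on the widths or on a step size.

\subsection{A motivating example: three-layer networks}

The gradient of a ReLU network contains the factors $\sigma'(H)=1\{H>0\}$, where $H$ is a pre-activation. An error of size $\delta$ in $H$ can flip this factor whenever $|H|\le\delta$. Stability therefore calls for a bound of order $\delta$ on how often this happens during training.

In the first layer, $\{x:|H|\le\delta\}$ is a slab, which can be controlled through a density for the data. A neuron $c$ of the second layer computes
\[
H_2(x,c)=b_2(c)+\int w_2(c,c')\,\sigma\big(\langle w_1(c'),x\rangle+b_1(c')\big)\,P_1(\mathrm dc').
\]
This function is shaped by training and could vanish on an open set, so a density is no longer enough.

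Suppose, however, that $b_1=0$ and $b_2(c)\ne0$. Then $H_2(sx,c)/s$ equals $b_2(c)/s$ plus a term that does not depend on $s>0$. It is strictly monotone along every ray, \emph{whatever the weights are}. Monotonicity persists when $b_1$ is much smaller than $b_2$, and this allows the argument to be repeated through any number of layers.

On a finite training set there is no room to move along rays. In that case we move in time. If $b_2(c)$ has a Brownian component, then $H_2(x,c)$ spends a time of order $\delta$ in $[-\delta,\delta]$, for each fixed $x$.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Plain SGD} (Theorem \ref{thm:plain}). With small graded thresholds and inputs spread out along rays, the MF equation of a ReLU network has a unique solution. SGD follows it with error $(1/n+\alpha)^\gamma$ for every $\gamma<1/2$.
\item \textbf{Noisy biases} (Theorem \ref{thm:noise}). At any positive temperature the same holds with some $\gamma>0$. No regularity of the data and no condition on the thresholds is needed, and the activation may have any finite number of kinks.
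\item \textbf{A common criterion} (Proposition \ref{prop:criterion}). Both theorems follow from a bound on the time that the neurons of the limit spend near the kinks. Nothing of this kind has to be verified for the finite network.
\end{itemize}
A short example (Proposition \ref{prop:fail}) shows that the thresholds and the noise cannot both be dropped.

\subsection{Outline}

Section \ref{sec:main} describes the network and its limit and states the results. Section \ref{sec:proof} proves the criterion, and Section \ref{sec:valid} verifies it in the two regimes. The deterministic stability estimates are proved in Appendix \ref{app:stab}, and the example is in Appendix \ref{app:fail}.

\subsection{Related works}

After the two-layer results of \cite{MMN18,CB18} and the prediction of \cite{Ngu19}, multilayer MF limits were proved in \cite{AOY19,SS19,NP23,FLYZ21}. The fluctuations were studied in \cite{PN21}. All of these multilayer results use smooth activations, and \cite{AOY19} notes explicitly that the ReLU is excluded. The closest work is \cite{NP23}, which gives an error $n^{-c}+\alpha^c$ with $c<1/2$, up to logarithms. We take from it the indexing of neurons by fixed probability spaces and the coupling by sampled neurons, a technique that goes back to propagation of chaos \cite{Szn91}.

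For two-layer ReLU networks, Wojtowytsch \cite{Woj20}, building on \cite{CB18}, obtains a well-posed limit from regular data and a conserved quantity. That argument uses the fact that activation boundaries are hyperplanes. E and Wojtowytsch \cite{EW20} study function spaces and gradient flows for infinitely wide multilayer ReLU networks, and \cite{RZG23} analyzes a particular architecture on a radial target. Limits in the maximal-update scaling, such as \cite{YH21,AD26}, keep the number of steps fixed, whereas here it diverges. We know of no earlier published theorem giving the limit of \cite{Ngu19}, with a rate, for SGD on ReLU networks of arbitrary depth.

Several of our tools have known origins. The restoration of uniqueness by noise is classical \cite{Zvo74,Dav07}, although here the noise acts on only one of the infinitely many coordinates of a neuron. Lemma \ref{lem:ito} is a simple version of an inequality of Barlow and Yor \cite{BY82}. Counting the pieces of a greedy partition in a Gr\"onwall argument is an idea from rough paths \cite{CLL13}. Lemma \ref{lem:apriori} is a perturbed form of the balancedness identity of \cite{DHL18}.

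\section{Mean field limit in multilayer networks with kinks}\label{sec:main}

\subsection{Setting: multilayer fully-connected networks}

We use one notation for finite and infinite widths. Hidden layer $\ell\in[L]$ is a probability space $(\Omega_\ell,P_\ell)$ of neurons, and the output layer $\Omega_{L+1}$ is a single point. A \emph{state} is a family $W=(w_\ell,b_\ell)_{\ell\le L+1}$. Here $b_\ell(c)\in\R$ is the bias of $c\in\Omega_\ell$, and $w_\ell(c,\cdot)$ is its vector of incoming weights. This vector lies in $\R^d$ if $\ell=1$ and in $L^2(P_{\ell-1})$ otherwise. We set
\[
\|W\|^2=\sum_{\ell\le L+1}\int\big(\|w_\ell(c,\cdot)\|^2+b_\ell(c)^2\big)P_\ell(\mathrm dc).
\]

\subsubsection*{Forward pass.}
With $\phi_0(x)=x$, define
\begin{equation}\label{eq:fwd}
H_\ell(x,c)=b_\ell(c)+\langle w_\ell(c,\cdot),\phi_{\ell-1}(x)\rangle,\qquad
\phi_\ell=\sigma(H_\ell),\qquad \hat y(x;W)=H_{L+1}(x).
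\end{equation}

\subsubsection*{Backward pass.}
For a loss $\cL$, let $\Delta_{L+1}(z)=\partial_2\cL(y,\hat y(x;W))$. For $\ell\le L$, let
\begin{equation}\label{eq:bwd}
\Delta_\ell(z,c)=\sigma'(H_\ell(x,c))\,U_\ell(z,c),\qquad
U_\ell(z,c)=\langle w_{\ell+1}(\cdot,c),\Delta_{\ell+1}(z)\rangle .
\end{equation}
We omit the index $\ell$ when it is determined by $c$. The scaled gradient and its mean are the states
\[
G(z;W)=\big(\Delta_\ell\otimes\phi_{\ell-1},\ \xi_\ell\Delta_\ell\big)_{\ell\le L+1},\qquad G(W)=\E_\cP\, G(z;W).
\]
The numbers $\xi_1,\dots,\xi_L\in[0,1]$ are the relative learning rates of the hidden biases, and $\xi_{L+1}=1$.

\subsubsection*{Learning dynamics.}
The finite network has $\Omega_\ell=[n_\ell]$ with the uniform measure, which gives exactly the scalings of \cite{Ngu19}. Put $n=\min_{\ell\le L}n_\ell$ and $n_{\max}=\max_{\ell\le L}n_\ell$. For a step size $\alpha\in(0,1]$ and independent samples $z^k\sim\cP$, the update is
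\begin{equation}\label{eq:sgd}
\bW^{k+1}=\bW^k-\alpha\,G(z^k;\bW^k)+\sqrt{2\tau\alpha}\;\mathbf g^k .
\end{equation}
The state $\mathbf g^k$ has independent standard Gaussian hidden biases and is zero elsewhere. Plain SGD is the case $\tau=0$.

\subsection{Mean field limit}

\subsubsection*{Evolution dynamics.}
A hidden neuron of the limit is a pair $c=(c^0,B(c))$. The label $c^0$ is drawn from an arbitrary probability space attached to the layer, and $B(c)$ is an independent standard Brownian path. The initial state $W^0$ is a measurable function of the labels only. Let $\mathsf B(t)$ be the state whose hidden biases are $\sqrt{2\tau}B_t(c)$ and whose other entries vanish. The MF equation is
\begin{equation}\label{eq:mf}
W(t)=W^0+\mathsf B(t)-\int_0^tG(W(s))\,\mathrm ds,\qquad t\le T.
\end{equation}
A \emph{solution} is a jointly measurable path with $\sup_t\|W(t)\|<\infty$ such that, for almost every neuron and pair of neurons, the corresponding entry of \eqref{eq:mf} holds for all $t$. The output $\hat y(x;W(t))$ is deterministic, since the Brownian paths are integrated out.

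In \cite{Ngu19} a neuron is a function $f$ of the neurons below it, and $f$ is transported by a partial differential equation. For $\tau=0$, Eq.~\eqref{eq:mf} is that system written along its characteristics, with $w_\ell(t,c,c')$ standing for the value of $f$ at the current state of $c'$. This form is due to \cite{NP23}. It involves no derivative of $f$, and it is the only form we use.

\subsubsection*{Initialization and coupling.}
Sample all neurons $\mathsf c_{\ell,j}\sim P_\ell$, $j\in[n_\ell]$, independently. For $2\le\ell\le L$, let $\Xi_\ell$ be an $n_\ell\times n_{\ell-1}$ random matrix. The entries of these matrices are centered, and independent of each other and of everything else.

Let $\oW(t)$ be the finite state obtained by evaluating $W(t)$ at the sampled neurons and adding $\Xi_\ell$ to the $\ell$-th weight matrix. We start \eqref{eq:sgd} from $\bW^0=\oW(0)$, and we realize its noise through the increments of the paths $B(\mathsf c_{\ell,j})$. The initialization in the prediction of \cite{Ngu19} has $\Xi=0$. The i.i.d.\ Gaussian matrices of its experiments correspond to a constant $w_\ell^0$ and a Gaussian $\Xi_\ell$.

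\subsubsection*{Assumptions.}
The following are in force throughout.
\begin{itemize}
\item[(A1)] The activation $\sigma$ is continuous, and differentiable outside a set $\cK$ of at most $K$ points, called kinks. Its derivative is $K$-Lipschitz on each interval of $\R\setminus\cK$. Values of $\sigma'$ are assigned at the kinks, and $|\sigma'(h)|\le K$ and $|\sigma(h)-h\sigma'(h)|\le K$ for all $h$.
\item[(A2)] Almost surely, $\|x\|\le K$, the function $\partial_2\cL(y,\cdot)$ is $K$-Lipschitz, $|\partial_2\cL(y,0)|\le K$, and $u\,\partial_2\cL(y,u)\ge-K$ for all $u$.
\item[(A3)] There is a function $a\ge1$ of the labels such that $\int e^{a^2/K^2}\mathrm dP_\ell\le2$ for all $\ell$, and
\[
\|w_1^0(c,\cdot)\|\le a(c),\qquad |b^0_\ell(c)|\le a(c),\qquad |w^0_\ell(c,c')|\le a(c)a(c')\ \ (\ell\ge2).
\]
Moreover $\E\exp(\Xi_{\ell,ji}^2/K^2)\le2$.
\end{itemize}
Assumption (A1) covers the ReLU, the leaky ReLU, ReLU6, the hard tanh and the SELU, as well as tanh, softplus and the GELU. Assumption (A2) covers the squared, logistic and Huber losses with bounded labels.

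\subsubsection*{The theorems.}
We say that \emph{the MF limit holds with exponent $\gamma$} if \eqref{eq:mf} has a unique solution and, for all widths and step sizes,
\begin{multline}\label{eq:rate}
\E\Big[1\wedge\sup_{t\le T}\big\|\bW^{\lfloor t/\alpha\rfloor}-\oW(t)\big\|\Big]
+\sup_{t\le T,\ \|x\|\le K}\E\Big[1\wedge\big|\hat y(x;\bW^{\lfloor t/\alpha\rfloor})-\hat y(x;W(t))\big|\Big]\\
\le C\Big(\frac1n+\alpha\Big)^{\gamma}+Cn_{\max}e^{-n},
\end{multline}
where the last term is omitted if $\Xi=0$.

This is a quantitative form of the prediction in \cite{Ngu19}. Indeed, let $\varphi$ be bounded and Lipschitz, and let $\cP_{\rm test}$ be any distribution with $\|x\|\le K$. By Fubini's theorem, when the right side of \eqref{eq:rate} tends to zero,
\[
\E_{\cP_{\rm test}}\varphi\big(y,\hat y(x;\bW^{\lfloor t/\alpha\rfloor})\big)\longrightarrow
\E_{\cP_{\rm test}}\varphi\big(y,\hat y(x;W(t))\big)\quad\text{in probability.}
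\]

For plain SGD we need one condition on the training inputs. Call a Borel set $\mathcal D\subset\R^d$ \emph{$\eta$-thin} if $x\in\mathcal D$, $sx\in\mathcal D$ and $s\ge1$ together imply $s\le1+\eta$.
\begin{itemize}
\item[(R)] $\cP(x\in\mathcal D)\le K\eta$ for every $\eta>0$ and every $\eta$-thin set $\mathcal D$.
\end{itemize}
Polar coordinates show that every bounded density on a ball satisfies (R) for a suitable $K$. So does any bounded data set, finite or not, once its inputs are multiplied by an independent factor in $[1,2]$ with a bounded density.

\begin{theorem}[Plain SGD]\label{thm:plain}
Let $\tau=0$, let $\sigma$ be the ReLU or a leaky ReLU, and assume (R). There is $\varepsilon_0=\varepsilon_0(K,L,T)>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that, with $\varepsilon_\ell=\varepsilon^{L+1-\ell}$,
\begin{equation}\label{eq:graded}
\frac{\varepsilon_\ell\,a(c)}{K}\le|b_\ell^0(c)|\le\varepsilon_\ell\,a(c),\qquad \xi_\ell\le\varepsilon\,\varepsilon_\ell\qquad(\ell\in[L],\ c\in\Omega_\ell).
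\end{equation}
Then the MF limit holds with every exponent $\gamma<1/2$, and $C=C(K,L,T,\varepsilon,\gamma)$.
\end{theorem}

\begin{theorem}[Noisy biases]\label{thm:noise}
Let $\tau>0$. Under (A1)--(A3) alone, the MF limit holds with some exponent $\gamma>0$. Both $\gamma$ and $C$ depend only on $K,L,T,\tau$.
\end{theorem}

\begin{proposition}\label{prop:fail}
There is a ReLU network with $L=2$, $\tau=0$, $\Xi=0$ and zero initial biases that satisfies (A1)--(A3) and (R) and has the following property. For some $t_0>0$ and any $\xi_1,\xi_2\in[0,1]$, the quantity $\E_\cP\,\hat y(x;\bW^{\lfloor t_0/\alpha\rfloor})$ does not converge in probability to a constant as $n\to\infty$ and $\alpha\to0$.
\end{proposition}

\subsection{Discussions}

\paragraph{The thresholds.}
Theorem \ref{thm:plain} asks nothing of the initial weights beyond (A3), and all weights are trained at the full rate. When $a$ is constant, one may take $\xi_\ell=0$ and $b^0_\ell=-\varepsilon_\ell$. The model is then the network of \cite{Ngu19} without hidden biases, trained by unmodified SGD, with activation $\max(h-\varepsilon_\ell,0)$ in layer $\ell$. These activations are as close to the ReLU as desired.

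\paragraph{The rate.}
The central limit theorem at $t=0$ rules out exponents above $1/2$ in general, so the range in Theorem \ref{thm:plain} is optimal up to its endpoint. If $\cK=\emptyset$, condition (O$^+$) below holds trivially. Our proof then gives every $\gamma<1/2$ without thresholds, noise or (R), which recovers the smooth case.

\paragraph{What is not proved.}
In Theorem \ref{thm:plain}, $\varepsilon_0$ depends on the horizon, and the hidden biases are frozen or trained slowly. In Theorem \ref{thm:noise} the biases may be trained at the full rate, but the exponent we obtain deteriorates as $T$ grows or $\tau$ shrinks. Neither theorem covers noiseless training on a finite data set without rescaling.

\section{From the network to the mean field limit}\label{sec:proof}

\subsection{Truncation and a priori bounds}

Let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_{L+1}$, with the measure $P=\sum_\ell P_\ell$. For functions on $\Omega$, we write $\|\cdot\|_p$ for the norm of $L^p(P)$. The size of a state at a neuron $c\in\Omega_\ell$ is
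\[
|W|_c=\|w_\ell(c,\cdot)\|+|b_\ell(c)|+\|w_{\ell+1}(\cdot,c)\|,\qquad w_{L+2}=0 .
\]
Note that $\|W\|$ is at most the $L^2(P)$ norm of $c\mapsto|W|_c$. On any set of states where $\|W\|$ is bounded, the Cauchy--Schwarz inequality and induction on $\ell$ give
\begin{equation}\label{eq:basic}
\|\phi_\ell\|+\|\Delta_\ell\|\le C,\qquad |H(x,c)|+|U(z,c)|+|\Delta(z,c)|+|G(z;W)|_c\le C(1+|W|_c).
\end{equation}

For a level $\varrho>0$, let $\chi(u)=1\wedge\max(\varrho+1-u,0)$. The \emph{truncated} backward pass starts from $\Delta_{L+1}=\chi(\|W\|)\,\partial_2\cL(y,\hat y)$. Its gradient $G_\varrho=\chi(\|W\|)G$ satisfies
\begin{equation}\label{eq:linear}
|G_\varrho(z;W)|_c\le C(1+|W|_c)\qquad\text{for every state }W .
\end{equation}

On the limit spaces, call a path with $\sup_t\|W(t)\|<\infty$ \emph{admissible} if
\begin{equation}\label{eq:adm}
W(t)=W^0+\mathsf B(t)-\int_0^tG_\varrho(W(\pi(s)))\,\mathrm ds .
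\end{equation}
Here either $\pi(s)=s$, which is the truncated equation, or $\pi(s)=\eta\lfloor s/\eta\rfloor$, which defines the \emph{Euler path} $W^\eta$ with step $\eta$. Put
\[
A(c)=a(c)+\sqrt{2\tau}\,\sup_{t\le T}|B_t(c)|,
\]
with $B=0$ at the output neuron. This function has Gaussian tails. By (A3), \eqref{eq:linear} and Gr\"onwall's lemma, an admissible path has $|W(t)|_c\le CA(c)$. Then \eqref{eq:basic} and \eqref{eq:adm} give, almost everywhere,
\begin{equation}\label{eq:env}
\begin{gathered}
|W(t)|_c+|H(t,x,c)|+|\Delta(t,z,c)|+\|\partial_tw_1(t,c,\cdot)\|\le CA(c),\\
|w_\ell(t,c,c')|+|\partial_tw_\ell(t,c,c')|\le CA(c)A(c')\quad(\ell\ge2),\\
\big|\partial_t\big(b_\ell(t,c)-\sqrt{2\tau}B_t(c)\big)\big|\le C\xi_\ell A(c).
\end{gathered}
\end{equation}
The constant depends only on $K,L,T,\tau,\varrho$.

\begin{lemma}\label{lem:apriori}
There is $\varrho_*=\varrho_*(K,L,T,\tau)$ such that every solution of the truncated equation, at any level $\varrho$, has $\sup_t\|W(t)\|\le\varrho_*$.
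\end{lemma}

\begin{proof}
In the output layer,
\[
\frac{\mathrm d}{\mathrm dt}\big(\|w_{L+1}\|^2+b_{L+1}^2\big)=-2\,\E_\cP[\hat y\,\Delta_{L+1}]\le2K .
\]
So this layer stays bounded, and $\int_0^T\E_\cP[\hat y\,\Delta_{L+1}]\,\mathrm dt\le\|W^0\|^2/2$. Treating $|u|\le1$ and $|u|>1$ separately, (A2) gives $|\partial_2\cL(y,u)|\le3K+u\,\partial_2\cL(y,u)$. Hence
\[
\int_0^T\E_\cP|\Delta_{L+1}|\,\mathrm dt\le C.
\]

Suppose the layers above $\ell$ stay bounded. Then $\|U_\ell\|+\|\Delta_\ell\|\le C|\Delta_{L+1}|$, so \eqref{eq:adm} shows that $\|b_\ell\|$ stays bounded. By (A1),
\[
\langle\Delta_\ell,H_\ell\rangle=\langle U_\ell,H_\ell\sigma'(H_\ell)\rangle
=\langle U_\ell,\phi_\ell\rangle+O(\|U_\ell\|)
=\langle\Delta_{\ell+1},H_{\ell+1}-b_{\ell+1}\rangle+O(\|U_\ell\|).
\]
For every layer $j$ we have $\frac{\mathrm d}{\mathrm dt}\|w_j\|^2=-2\,\E_\cP\langle\Delta_j,H_j-b_j\rangle$. Therefore
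\[
\Big|\frac{\mathrm d}{\mathrm dt}\big(\|w_\ell\|^2-\|w_{\ell+1}\|^2\big)\Big|\le C\,\E_\cP|\Delta_{L+1}|,
\]
and $\|w_\ell\|$ stays bounded. No constant in this downward induction depends on $\varrho$.
\end{proof}

A solution of \eqref{eq:mf} solves the truncated equation for large $\varrho$. By Lemma \ref{lem:apriori}, the solutions of \eqref{eq:mf} are therefore exactly those of the truncated equation at level $\varrho_*$. From now on, admissible paths are taken at this level.

\subsection{The occupation condition}

For an interval $I\subset[0,T]$ and a hidden neuron $c$, define
\[
\Lambda_I(c)=|I|+\sup_{\delta>0}\frac1\delta\int_I\cP\big(\dist(H(t,x,c),\cK)\le\delta\big)\,\mathrm dt .
\]
At the output neuron, let $\Lambda_I=|I|$. This quantity is monotone and subadditive in $I$. The map $t\mapsto\Lambda_{[s,t]}$ is nondecreasing and is a supremum of continuous functions, so it is left-continuous.

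For $\beta\ge1$, let $N_I(\beta)\in[1,\infty]$ be the least number of consecutive closed intervals $J$ into which $I$ can be cut so that $\beta\Lambda_J\le1$ for each of them. By monotonicity and left-continuity, this number is attained by taking each piece as long as possible. In particular it is measurable in $c$. For $\lambda\ge1$, set
\[
\Theta_I^\lambda=2^{N_I(\lambda A)}A^3\big(1+\Lambda_I/\sqrt{|I|}\big)^2 .
\]
We consider two conditions on a path.
\begin{itemize}
\item[(O)] For all $\lambda,p\ge1$ there is $h>0$ such that $\sup_{|I|\le h}\|\Theta^\lambda_I\|_p<\infty$.
\item[(O$^+$)] For all $\lambda,p\ge1$, $\sup_{|I|\le1}\|\Theta^\lambda_I\|_p<\infty$.
\end{itemize}

On each hidden layer, let $(\cF_t)$ be the usual augmentation of the filtration generated by $c^0$ and $B(c)$. A path is \emph{adapted} if its entries at time $t$ are measurable for $\cF_t$, or for $\cF_t\otimes\cF_t$, up to null sets. Euler paths are adapted, by induction on the steps.

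\begin{proposition}[Criterion]\label{prop:criterion}
\emph{(a)} If the Euler paths satisfy (O) uniformly in their step, then \eqref{eq:mf} has an adapted solution.

\emph{(b)} If a solution of \eqref{eq:mf} satisfies (O), the MF limit holds with some exponent $\gamma>0$. If it satisfies (O$^+$), the MF limit holds with every $\gamma<1/2$. The constants depend on the solution only through the bounds in these conditions.
\end{proposition}

\subsection{Stability}\label{sec:stab}

The two estimates of this subsection are deterministic and hold on arbitrary layer spaces, finite or not. Fix a level $\varrho$, a constant $C_0$, and any function $A\ge1$ on $\Omega$ with $\|A\|_2\le C_0$.

A \emph{reference} is a path $W(t)$ together with fields $H(t,x,c)$ and $\Delta(t,z,c)$ such that $\Delta_{L+1}=\chi(\|W\|)\,\partial_2\cL(y,H_{L+1})$ and
\begin{equation}\label{eq:ref}
|W(t)|_c+|H(t,x,c)|+|\Delta(t,z,c)|+\Big\|\sup_{s\le T}|w_{\ell+1}(s,\cdot,c)|\Big\|\le C_0A(c)\qquad(c\in\Omega_\ell).
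\end{equation}
The fields need not satisfy \eqref{eq:fwd} and \eqref{eq:bwd} exactly. With $\phi_0=x$ and $\phi_\ell=\sigma(H_\ell)$, their defects are
\[
r^H=\big|H_\ell-b_\ell-\langle w_\ell(c,\cdot),\phi_{\ell-1}\rangle\big|,\qquad
r^\Delta=\big|\Delta_\ell-\sigma'(H_\ell)\langle w_{\ell+1}(\cdot,c),\Delta_{\ell+1}\rangle\big|,
\]
where $r^\Delta=0$ at the output. Let $r=r^H+r^\Delta$, and let $\|r\|_p$ be its norm in $L^p(\mathrm dt\otimes\cP\otimes P)$. The drift of the reference is $\Gamma(t)=\E_\cP(\Delta_\ell\otimes\phi_{\ell-1},\xi_\ell\Delta_\ell)_\ell$. The quantities $\Lambda_I$, $N_I$ and $\Theta_I^\lambda$ are computed from its field $H$.

A \emph{competitor} is a path with $|\tilde W(t)|_c\le C_0A(c)$. Its exact truncated passes are marked with tildes, and its drift is $\tilde\Gamma(t)=G_\varrho(\tilde W(t))$. We define the error and the residual at a neuron by
\[
E_t(c)=\sup_{s\le t}|W(s)-\tilde W(s)|_c,\qquad
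R(c)=\sup_{t\le T}\Big|W(t)-\tilde W(t)+\int_0^t(\Gamma-\tilde\Gamma)\,\mathrm ds\Big|_c .
\]
Both are at most $CA(c)$.

\begin{lemma}\label{lem:drift}
There is $C_1=C_1(K,L,T,C_0)\ge1$ with the following property. For every $p\ge4$ there is a function $\rho\ge0$ on $\Omega$ with $\|\rho\|_4\le C\big(\|r\|_p+\|r\|_p^{p/(p+1)}\big)$ such that, for every interval $I=[s,t]$,
\[
\Big|\int_I(\Gamma-\tilde\Gamma)\Big|_c\le C_1\big(\Psi_I(c)+A(c)\|\Psi_I\|_2\big),\qquad
\Psi_I=A\Lambda_IE_t+A^2\Lambda_I\|E_t\|_2+A^2(1+\Lambda_I)\rho .
\]
Moreover, for all $\ell\le L+1$, $t\le T$ and $\|x\|\le K$,
\begin{equation}\label{eq:out}
\|H_\ell(t,x)-\tilde H_\ell(t,x)\|\le C\big(\|E_t\|_2+\|r^H(t,x,\cdot)\|_2\big).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:stab}
Let $p\ge4$ and $\theta=1-2/p$, and write $\Theta_I=\Theta_I^{2C_1}$. Cut $[0,T]$ into $m$ intervals of length $h=T/m\le1$. Suppose that each of these intervals $I$ satisfies
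\begin{equation}\label{eq:small}
12\,C_1\sqrt h\,\|\Theta_I\|_2^2\le1,\qquad\|\Theta_I\|_p\le K_1 .
\end{equation}
Then $\|E_T\|_2\le C\big(\|R\|_2+\|r\|_p\big)^{\theta^m}$, where $C=C(K,L,T,C_0,K_1,p,m)$.
\end{proposition}

Both are proved in Appendix \ref{app:stab}. Since $C_1$ does not depend on $p$, neither does the first condition in \eqref{eq:small}. Under (O), both conditions hold for a given $p$ once $m$ is large.

\subsection{Proof of Proposition \ref{prop:criterion}}

By \eqref{eq:env}, an admissible path with its exact truncated passes is a reference with $r=0$.

\paragraph{Step 1: existence.}
Let
\[
Q^\eta(c)=\sup_{t\le T}\Big|\int_0^t\big[G_\varrho(W^\eta(s))-G_\varrho(W^\eta(\pi(s)))\big]\mathrm ds\Big|_c .
\]
By (O) and subadditivity, $\|A^2\Lambda_{[0,T]}\|_4\le C$ uniformly in $\eta$. Lemma \ref{lem:drift}, with reference $W^\eta$ and competitor $W^\eta\circ\pi$, thus gives $\|Q^\eta\|_2\le C\|E_T\|_4$. For this pair, $E_T\le C\eta A+\sqrt{2\tau}\sup_t|B_t-B_{\pi(t)}|$. Hence $\|Q^\eta\|_2\to0$ as $\eta\to0$.

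For the reference $W^\eta$ and the competitor $W^{\eta'}$ we have $R\le Q^\eta+Q^{\eta'}$. By Proposition \ref{prop:stab} with $p=4$, the Euler paths are Cauchy in the norm $\|\sup_t|\cdot|_c\|_2$. Their pointwise limit $W$ along a rapidly convergent subsequence is jointly measurable and adapted, and $|W(t)|_c\le CA(c)$. By domination, the convergence also holds with $L^4$ in place of $L^2$.

Lemma \ref{lem:drift}, with reference $W^\eta$ and competitor $W$, now lets us pass to the limit in \eqref{eq:adm}. After a modification on null sets, $W$ solves the truncated equation, and hence \eqref{eq:mf}. This proves (a).

\paragraph{Step 2: uniqueness.}
Let $W$ be a solution satisfying (O). Any other solution is a competitor by \eqref{eq:env}, and the pair has $R=r=0$. Proposition \ref{prop:stab} gives $E_T=0$.

\paragraph{Step 3: the sampled reference.}
We now work on the layers $[n_\ell]$. We transfer $A$, $H$ and $\Delta$ from the solution by evaluating them at the sampled neurons. Let $\mathcal E_1$ be the event on which
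\begin{itemize}
\item the empirical value of $\|A\|_2^2$ exceeds its population value by at most $1$, and
\item every row and every column of every $\Xi_\ell$ has mean square at most $2K^2$.
\end{itemize}
By (A3), a row or column of length $k$ violates the second requirement with probability at most $2^ke^{-2k}\le e^{-k}$. With Chebyshev's inequality for the first requirement, we get $\mathbb P(\mathcal E_1^c)\le C/n+Cn_{\max}e^{-n}$. The second term is not needed if $\Xi=0$.

On $\mathcal E_1$, the bounds \eqref{eq:env} imply \eqref{eq:ref} for $(\oW,H,\Delta)$. We can therefore choose a deterministic level $\varrho$ with $\varrho\ge1+\sup_t\|\oW(t)\|$ on $\mathcal E_1$. Then $\chi(\|\oW\|)=1$ there, so $(\oW,H,\Delta)$ is a reference. Its drift is the sampled drift of the limit, so that
\[
\oW(t)=\bW^0+\mathsf B(t)-\int_0^t\Gamma(s)\,\mathrm ds .
\]
Its function $\Theta_I^\lambda$ is that of the solution, evaluated at the sampled neurons.

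Let $\tilde\bW^k$ follow \eqref{eq:sgd} with $G_\varrho$ in place of $G$, and put $\tilde W(t)=\tilde\bW^{\lfloor t/\alpha\rfloor}$. By \eqref{eq:linear} and the discrete Gr\"onwall lemma, this path is a competitor on $\mathcal E_1$. This fixes deterministic constants $C_0$ and $C_1$.

\paragraph{Step 4: the defects and the residual.}
Fix $t$ and $x$. The defect $r^H$ vanishes in the first layer. At neuron $j$ of a layer $\ell\ge2$, it is the distance between
\[
\frac1{n_{\ell-1}}\sum_{i}\big(w_\ell(t,\mathsf c_{\ell,j},\mathsf c_{\ell-1,i})+\Xi_{\ell,ji}\big)\,\phi_{\ell-1}(t,x,\mathsf c_{\ell-1,i})
\]
and its conditional mean given $\mathsf c_{\ell,j}$, where $\Xi_{L+1}=0$. Given $\mathsf c_{\ell,j}$, the summands are independent and have $L^p$ norms at most $CA(\mathsf c_{\ell,j})$. The Marcinkiewicz--Zygmund inequality gives $\E(r^H)^p\le Cn^{-p/2}$. The same argument, applied to columns, bounds $r^\Delta$. So for every $p\ge4$,
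\begin{equation}\label{eq:defect}
\E\|r\|_p+\sup_{t\le T,\ \|x\|\le K}\E\|r^H(t,x,\cdot)\|_2\le Cn^{-1/2}.
\end{equation}

Next, with $k=\lfloor t/\alpha\rfloor$, the state in the definition of $R$ equals
\[
\mathsf B(t)-\mathsf B(k\alpha)-(t-k\alpha)\,G_\varrho(\tilde\bW^k)+\alpha\sum_{i<k}\big[G_\varrho(z^i;\tilde\bW^i)-G_\varrho(\tilde\bW^i)\big].
\]
Condition on $\Xi$ and on the sampled neurons, including their Brownian paths. The last term is then a martingale in $k$. On $\mathcal E_1$, its increments at neuron $j$ have size at most $C\alpha A(j)$. We apply Doob's $L^2$ inequality to its row, bias and column at $j$, and the Brownian modulus of continuity to the first difference. This gives
\begin{equation}\label{eq:resid}
\E\big[\|R\|_2\,1_{\mathcal E_1}\big]\le C\sqrt{\alpha\log(2/\alpha)} .
\end{equation}

\paragraph{Step 5: conclusion.}
By (O), we can choose $m$, with $h=T/m\le1$, so that the population norms on each of the $m$ intervals satisfy
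\[
\|\Theta_I\|_8\le C,\qquad 12\,C_1\sqrt h\,\big(\|\Theta_I\|_2^2+1\big)\le1 .
\]
Under (O), take $p=4$. Under (O$^+$), keep this $m$ and take any $p\ge4$. In both cases $\Theta_I\in L^{2p}$.

Let $\mathcal E_2$ be the event that, for all $m$ intervals, the empirical values of $\|\Theta_I\|_2^2$ and $\|\Theta_I\|_p^p$ exceed their population values by at most $1$. Chebyshev's inequality gives $\mathbb P(\mathcal E_2^c)\le C/n$. On $\mathcal E=\mathcal E_1\cap\mathcal E_2$, Proposition \ref{prop:stab} applies. By \eqref{eq:defect}, \eqref{eq:resid} and Jensen's inequality,
\[
\E\big[\|E_T\|_2\,1_{\mathcal E}\big]\le C\Big(n^{-1/2}+\sqrt{\alpha\log(2/\alpha)}\Big)^{\theta^m}.
\]

If $\mathcal E$ occurs and $\|E_T\|_2\le1$, then $\|\tilde\bW^k\|\le\varrho$ for all $k\le T/\alpha$. The truncation is then never active, and $\tilde\bW^k=\bW^k$. So on $\mathcal E$, the first random variable in \eqref{eq:rate} is at most $\|E_T\|_2$. By \eqref{eq:out}, the second is at most $C(\|E_T\|_2+\|r^H(t,x,\cdot)\|_2)$. This proves \eqref{eq:rate} for every $\gamma<\theta^m/2$. Under (O$^+$), $\theta^m\to1$ as $p\to\infty$, which completes the proof of (b). \qed

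\section{Validation of the occupation condition}\label{sec:valid}

By Proposition \ref{prop:criterion}, Theorem \ref{thm:plain} follows from Proposition \ref{prop:rays} below, and Theorem \ref{thm:noise} follows from Proposition \ref{prop:noise}.

\subsection{Thresholds: monotonicity along rays}

\begin{proposition}\label{prop:rays}
Under the hypotheses of Theorem \ref{thm:plain}, all admissible paths satisfy (O$^+$), with common bounds.
\end{proposition}

\begin{proof}
Here $A=a$ and $\cK=\{0\}$. We take $\varepsilon\le1$, and the constants $C$ in this proof do not depend on $\varepsilon$. Fix $t\le T$, $x\in\R^d$ and $s>1$, and set
\[
D_\ell(c)=\frac{H_\ell(t,x,c)-H_\ell(t,sx,c)/s}{1-1/s}.
\]
In the first layer, $D_1=b_1(t)$. For $\ell\ge2$, the identity $\sigma(h)/s=\sigma(h/s)$ gives
\[
D_\ell(c)-b_\ell(t,c)=\Big\langle w_\ell(t,c,\cdot),\ \frac{\sigma(H_{\ell-1}(t,x))-\sigma(H_{\ell-1}(t,sx)/s)}{1-1/s}\Big\rangle .
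\]
Hence $|D_\ell(c)-b_\ell(t,c)|\le Ca(c)\|D_{\ell-1}\|$, by \eqref{eq:env}. By \eqref{eq:env} and \eqref{eq:graded}, we also have $|b_\ell(t,c)-b_\ell^0(c)|\le C\varepsilon\varepsilon_\ell\,a(c)$. Since $\varepsilon_{\ell-1}=\varepsilon\varepsilon_\ell$, induction on $\ell$ yields
\[
|D_\ell(c)-b^0_\ell(c)|\le C\varepsilon\varepsilon_\ell\,a(c),\qquad\|D_\ell\|\le C\varepsilon_\ell .
\]
Choose $\varepsilon_0\le1$ with $C\varepsilon_0\le1/(2K)$. Then \eqref{eq:graded} gives $|D_\ell(c)|\ge\kappa:=\varepsilon^L/(2K)$ for all $t,x,s$.

Let $\delta\le\kappa/4$ and $\mathcal D=\{x:|H_\ell(t,x,c)|\le\delta\}$. If $x$ and $sx$ both lie in $\mathcal D$, with $s>1$, then $(1-1/s)\kappa\le2\delta$. This forces $s\le1+4\delta/\kappa$. So $\mathcal D$ is $(4\delta/\kappa)$-thin, and (R) gives
\[
\cP\big(|H_\ell(t,x,c)|\le\delta\big)\le4K\delta/\kappa .
\]
For $\delta>\kappa/4$ this bound is trivial. Thus $\Lambda_I\le K'|I|$ with $K'=1+4K/\kappa$. For $|I|\le1$, cutting $I$ into equal pieces shows that $N_I(\lambda A)\le1+\lambda K'A$. Since $A$ has Gaussian tails, (O$^+$) follows.
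\end{proof}

\subsection{Noise: occupation times}

Let $\tau>0$. We use the It\^o and It\^o--Tanaka formulas and the Burkholder--Davis--Gundy (BDG) inequality in their standard forms \cite[Chapters IV and VI]{RY99}.

\begin{lemma}\label{lem:ito}
Let $Z=\sqrt{2\tau}B+u$, where $u$ is continuous, adapted and of finite variation. Let $S\le S'\le S+h$ be bounded stopping times, and let $p\ge1$. Then
\[
\Big\|\sup_{\delta>0}\frac1\delta\int_S^{S'}1\{|Z_t|\le\delta\}\,\mathrm dt\Big\|_p\le C\nu,\qquad \nu=\sqrt h+\|\Var_{[S,S']}u\|_p ,
\]
with $C=C(p,\tau)$. The same holds conditionally on $\cF_S$.
\end{lemma}

\begin{proof}
Let $F_\delta(v)=\sqrt{v^2+\delta^2}$. Direct differentiation gives
\[
|F_\delta'|\le1,\qquad F_\delta''(v)\ge\frac{1\{|v|\le\delta\}}{3\delta},\qquad
|F_\delta'(v)-F_{\delta/2}'(v)|^2\le\frac{4\delta^4}{(v^2+\delta^2)^2}\le4\delta F_\delta''(v).
\]
Put $O_\delta=\int_S^{S'}F_\delta''(Z)\,\mathrm dt$ and $M_\delta=\int_S^{S'}F_\delta'(Z)\,\mathrm dB$. By It\^o's formula,
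\begin{equation}\label{eq:ito}
\tau O_\delta\le2\Var_{[S,S']}u+\sqrt{2\tau}\,\big(|B_{S'}-B_S|+|M_\delta|\big).
\end{equation}
BDG gives $\|M_\delta\|_p\le C\sqrt h$, and hence $\|O_\delta\|_p\le C\nu$ for each $\delta$. A second use of BDG gives
\[
\|M_\delta-M_{\delta/2}\|_p\le C\|(\delta O_\delta)^{1/2}\|_p\le C\sqrt{\delta\nu}.
\]
Summing over $\delta_j=2^{-j}\sqrt h$, $j\ge0$, we get $\|\sup_j|M_{\delta_j}|\|_p\le C\nu$. By \eqref{eq:ito}, $\|\sup_jO_{\delta_j}\|_p\le C\nu$. The ratio in the statement is at most $6O_{\delta_j}$ when $\delta_{j+1}<\delta\le\delta_j$, and at most $\sqrt h$ when $\delta>\sqrt h$. This proves the bound. The conditional version has the same proof, because $B_{S+\cdot}-B_S$ is a Brownian motion independent of $\cF_S$.
\end{proof}

\begin{proposition}\label{prop:noise}
If $\tau>0$, all adapted admissible paths satisfy (O), with common bounds.
\end{proposition}

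\begin{proof}
We regard each hidden layer as a filtered probability space. The output neuron needs no argument.

\emph{Step 1: the lower layers contribute only a drift.}
We claim that for every $\ell\in[L]$ and $\|x\|\le K$,
\begin{equation}\label{eq:fv}
H_\ell(t,x,c)=\sqrt{2\tau}B_t(c)+u_\ell(t,x,c),\qquad\Var_Iu_\ell(\cdot,x,c)\le CA(c)\sqrt{|I|}\quad\text{for all }I .
\end{equation}
The process $u_\ell$ so defined is adapted, and the bound makes it continuous. For $\ell=1$, the claim follows from \eqref{eq:env}.

Assume the claim for $\ell$. The measure $\sigma''$ has a bounded density apart from finitely many atoms. By the It\^o--Tanaka formula, $\mathrm d\phi_\ell=\sqrt{2\tau}\,\sigma'(H_\ell)\,\mathrm dB+\mathrm d\psi$, where
\[
\Var_I\psi\le C\Big(\Var_Iu_\ell+|I|+\sum_{v\in\cK}\mathsf L_I^v\Big).
\]
Here $\mathsf L_I^v$ is the local time of $H_\ell$ at $v$ during $I$. Tanaka's formula and \eqref{eq:fv} give $\|\mathsf L^v_I\|_2\le C\sqrt{|I|}$, and hence $\|\Var_I\psi\|_2\le C\sqrt{|I|}$.

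Fix $c\in\Omega_{\ell+1}$. On $\Omega_\ell$, the process $w_t=w_{\ell+1}(t,c,\cdot)$ is adapted and absolutely continuous. Apply the product rule to $w_t\phi_\ell(t)$ and integrate over $\Omega_\ell$. By \eqref{eq:env}, the stochastic integral is a square integrable martingale, so it has mean zero. Therefore
\[
\Var_I\langle w,\phi_\ell\rangle\le\int_{\Omega_\ell}\Big(\int_I|\partial_tw|\,|\phi_\ell|\,\mathrm dt+\sup_t|w_t|\,\Var_I\psi\Big)\mathrm dP_\ell\le CA(c)\sqrt{|I|},
\]
by \eqref{eq:env} and the Cauchy--Schwarz inequality. Adding the drift of $b_{\ell+1}$ proves \eqref{eq:fv} for $\ell+1$.

\emph{Step 2: moments of $\Lambda_I$.}
In the definition of $\Lambda_I$, move the supremum inside the expectation over $x$. Apply Lemma \ref{lem:ito} to $H_\ell(\cdot,x)-v$ for each $v\in\cK$, and then Minkowski's inequality. By \eqref{eq:fv}, this gives $\|\Lambda_I\|_p\le C\sqrt{|I|}$ for every $p$.

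Let $V_t=\E_\cP\Var_{[0,t]}u_\ell(\cdot,x)$. This process is continuous, adapted and nondecreasing, and it increases by at most $CA\sqrt{|I|}$ on $I$. The conditional form of Lemma \ref{lem:ito} with $p=1$ gives, for stopping times $S\le S'\le S+h'$ in $[0,T]$ with $h'\le1$,
\begin{equation}\label{eq:cond}
\E\big[\Lambda_{[S,S']}\mid\cF_S\big]\le C\big(\sqrt{h'}+\E[V_{S'}-V_S\mid\cF_S]\big).
\end{equation}

\emph{Step 3: the number of pieces at a fixed level.}
Fix $I$ with $|I|\le h\le1$, and fix $\beta,q\ge1$. Let $\eta\in(0,1)$ be chosen below. Starting from $S_0=\min I$, define the stopping times
\begin{align*}
S_k'&=\max I\wedge(S_k+\eta^2/\beta^2)\wedge\inf\{t\ge S_k:V_t-V_{S_k}\ge\eta/\beta\},\\
S_{k+1}&=S_k'\wedge\inf\{t\ge S_k:\beta\Lambda_{[S_k,t]}>1\}.
\end{align*}
By left-continuity, $\beta\Lambda_{[S_k,S_{k+1}]}\le1$.

Call step $k$ \emph{early} if $S_{k+1}<S_k'$. This event lies in $\cF_{S_{k+1}}$, and it implies $\beta\Lambda_{[S_k,S_k']}>1$. By \eqref{eq:cond} and Markov's inequality, its conditional probability given $\cF_{S_k}$ is at most $C\eta$. Choose $\eta$ so that $C\eta\le2^{-q-2}$. This choice does not depend on $\beta$ or $I$.

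A step that is not early and ends before $\max I$ uses up either a time $\eta^2/\beta^2$ or an amount $\eta/\beta$ of $V$. On $\{A\le\beta\}$, there are at most $k_0=C\beta^2\sqrt h/\eta^2$ such steps. If $N_I(\beta)>k$, then $S_k<\max I$, so at least $k-k_0$ of the first $k$ steps are early. A union bound over the set of early steps gives
\[
P_\ell\big(N_I(\beta)>k,\ A\le\beta\big)\le2^k\,2^{-(q+2)(k-k_0)}.
\]
Multiplying by $2^{q(k+1)}$ and summing over $k\ge0$, we obtain
\begin{equation}\label{eq:count}
\E\big[2^{qN_I(\beta)}1\{A\le\beta\}\big]\le2^{q+1}2^{(q+2)k_0}\le C_q\exp\big(C_q\beta^2\sqrt h\big).
\end{equation}

\emph{Step 4: the random level.}
On $\{j-1<A\le j\}$ we have $N_I(\lambda A)\le N_I(\lambda j)$ and $A\le\lambda j$. Apply the Cauchy--Schwarz inequality, and \eqref{eq:count} with $q=2p$ and $\beta=\lambda j$. This gives
\[
\E\,2^{pN_I(\lambda A)}\le C_{2p}\sum_{j\ge1}P_\ell(A>j-1)^{1/2}\exp\big(C_{2p}\lambda^2j^2\sqrt h\big).
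\]
Since $A$ has Gaussian tails, the series converges once $h$ is small in terms of $p$ and $\lambda$. As $p$ is arbitrary, H\"older's inequality and Step 2 now give (O).
\end{proof}

\appendix

\section{Proofs of the stability estimates}\label{app:stab}

\subsection{Proof of Lemma \ref{lem:drift}}

Write $E=E_t$, $\Lambda=\Lambda_I$ and $\Psi=\Psi_I$. For a function $f$ of time and data, write $\mathcal I[f]=\int_I\E_\cP|f|$. By \eqref{eq:ref} and \eqref{eq:basic}, the fields $\phi,\tilde\phi,\Delta,\tilde\Delta,\tilde U$ are at most $CA$ pointwise, and hence at most $C$ in norm. Define
\[
g(\cdot,z,c)=r(\cdot,z,c)+\|r(\cdot,z,\cdot)\|_{L^2(P)},\qquad
\rho_0(c)=\|g(\cdot,\cdot,c)\|_{L^p(\mathrm dt\otimes\cP)},\qquad
\rho=\rho_0+\rho_0^{p/(p+1)} .
\]
Since $P$ has mass $L+1$, we have $\|\rho_0\|_p\le C\|r\|_p$, which gives the stated bound on $\|\rho\|_4$. Also $\mathcal I[g]\le(1+T)\rho_0$. No constant in the rest of the proof depends on $p$.

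\subsubsection*{Forward pass.}
At times up to $t$, subtracting the two forward relations gives
\[
|H_\ell-\tilde H_\ell|(c)\le CE(c)+CA(c)\|H_{\ell-1}-\tilde H_{\ell-1}\|+r^H(c),
\]
with no middle term for $\ell=1$. Taking norms and using induction on $\ell$ proves \eqref{eq:out}. Substituting back,
\begin{equation}\label{eq:ptw}
|H-\tilde H|\le C\big(E+A\|E\|_2+Ag\big).
\end{equation}
It follows that, for every neuron $c$ and every layer $j$,
\begin{equation}\label{eq:intH}
\mathcal I[H-\tilde H](c)+\mathcal I\big[\|H_j-\tilde H_j\|\big]\le C\,\Psi(c)/A(c).
\end{equation}

\subsubsection*{The kinks.}
By (A1),
\[
|\sigma'(H)-\sigma'(\tilde H)|\le K|H-\tilde H|+2K\,1\{\dist(H,\cK)\le|H-\tilde H|\}.
\]
Fix a hidden neuron and a number $\kappa>0$. Where $g\le\kappa$, Eq.~\eqref{eq:ptw} bounds the indicator by $1\{\dist(H,\cK)\le\delta\}$, with $\delta=C(E+A\|E\|_2+A\kappa)$. This $\delta$ depends on neither the time nor the data point, so the definition of $\Lambda$ applies to it. The set where $g>\kappa$ has measure at most $(\rho_0/\kappa)^p$. The indicator therefore integrates to at most $\Lambda\delta+(\rho_0/\kappa)^p$.

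Take $\kappa=\rho_0^{p/(p+1)}$, or let $\kappa\to0$ if $\rho_0=0$. With \eqref{eq:intH}, we obtain
\begin{equation}\label{eq:kink}
\mathcal I[\sigma'(H)-\sigma'(\tilde H)]\le C\,\Psi/A .
\end{equation}

\subsubsection*{Backward pass.}
Let $d_\ell(c)=\mathcal I[\Delta_\ell-\tilde\Delta_\ell](c)$. Since $\chi$ and $\partial_2\cL(y,\cdot)$ are Lipschitz,
\[
|\Delta_{L+1}-\tilde\Delta_{L+1}|\le K|H_{L+1}-\tilde H_{L+1}|+C\|E\|_2,
\]
so $d_{L+1}\le C\Psi$. For $\ell\le L$,
\[
|\Delta_\ell-\tilde\Delta_\ell|(c)\le CA(c)|\sigma'(H)-\sigma'(\tilde H)|(c)+CE(c)+r^\Delta(c)
+K\big|\langle w_{\ell+1}(\cdot,c),\Delta_{\ell+1}-\tilde\Delta_{\ell+1}\rangle\big| .
\]
In the last term, bound $|w_{\ell+1}|$ by its supremum in time. Integrate over time and data \emph{first}, and only then apply the Cauchy--Schwarz inequality on $\Omega_{\ell+1}$. This order keeps the estimate linear in the error. By \eqref{eq:kink} and \eqref{eq:ref},
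\[
d_\ell\le C\Psi+CA\|d_{\ell+1}\| .
\]
Downward induction gives $d_\ell\le C(\Psi+A\|\Psi\|_2)$ for all $\ell$.

\subsubsection*{The drift.}
Let $c\in\Omega_\ell$. The incoming weights of $\Gamma-\tilde\Gamma$ at $c$ are the mean of
\[
(\Delta_\ell-\tilde\Delta_\ell)(c)\,\phi_{\ell-1}+\tilde\Delta_\ell(c)\,(\phi_{\ell-1}-\tilde\phi_{\ell-1}).
\]
By \eqref{eq:intH}, their integral over $I$ has norm at most $Cd_\ell(c)+C\Psi(c)$. The bias contributes at most $d_\ell(c)$. The outgoing weights are the mean of
\[
(\Delta_{\ell+1}-\tilde\Delta_{\ell+1})\,\phi_\ell(c)+\tilde\Delta_{\ell+1}\,(\phi_\ell-\tilde\phi_\ell)(c).
\]
At $c'\in\Omega_{\ell+1}$, the first term integrates to at most $CA(c)d_{\ell+1}(c')$ in absolute value. So the integral of the whole expression has norm at most $CA(c)\|d_{\ell+1}\|+C\Psi(c)$. Adding the three bounds proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:stab}}

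Let $\zeta=\|R\|_2+\|r\|_p$. Since $\|E_T\|_2\le C$, we may assume $\zeta\le1$. Fix one of the $m$ intervals, $I=[t_0,t_1]$, and put
\[
M=2^{N_I(2C_1A)},\qquad\omega=A\big(1+\Lambda_I/\sqrt h\big),\qquad\Theta=\Theta_I=MA\omega^2,\qquad Y=\|\omega E_{t_1}\|_2 .
\]
Then $\|E_{t_1}\|_2\le Y\le C\|\Theta\|_2<\infty$, and $\|\Theta\|_2\ge1$.

\paragraph{Step 1: a single neuron.}
Define
\[
F=2R+C_1\big(A^2\Lambda_I\|E_{t_1}\|_2+A^2(1+\Lambda_I)\rho+A\|\Psi_I\|_2\big).
\]
For $[s,t]\subset I$, the definition of $R$ and Lemma \ref{lem:drift}, applied on $[s,t']$ for each $t'\le t$, give
\[
E_t\le E_s+C_1A\Lambda_{[s,t]}E_t+F .
\]
For almost every neuron, $I$ can be cut into $N_I(2C_1A)<\infty$ pieces $[s,t]$ with $C_1A\Lambda_{[s,t]}\le1/2$. On each piece, $E_t+2F\le2(E_s+2F)$. Hence
\begin{equation}\label{eq:single}
E_{t_1}\le M(E_{t_0}+2F).
\end{equation}

\paragraph{Step 2: all neurons together.}
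We have $A\Lambda_I\le\sqrt h\,\omega$ and $A(1+\Lambda_I)\le\omega$. Therefore $\|\Psi_I\|_2\le2\sqrt h\,\|\Theta\|_2Y+\|\Theta\rho\|_2$, and
\[
F\le2R+C_1A\omega\big(3\sqrt h\,\|\Theta\|_2Y+\rho+\|\Theta\rho\|_2\big).
\]
Multiply \eqref{eq:single} by $\omega$ and take norms. With $X=E_{t_0}+4R$,
\[
Y\le\|\omega MX\|_2+6C_1\sqrt h\,\|\Theta\|_2^2\,Y+4C_1\|\Theta\|_2\|\Theta\rho\|_2 .
\]
By \eqref{eq:small}, the middle term is at most $Y/2$. Since $X\le CA$, we have $\omega MX\le C\Theta X^\theta$. As $\frac12=\frac1p+\frac\theta2$, H\"older's inequality gives $\|\omega MX\|_2\le C\|\Theta\|_p\|X\|_2^\theta$. Finally, $\|\Theta\rho\|_2\le\|\Theta\|_4\|\rho\|_4\le C\zeta^\theta$, because $\theta\le p/(p+1)$. We conclude that
\[
\|E_{t_1}\|_2\le C\big(\|E_{t_0}\|_2^\theta+\zeta^\theta\big).
\]
Since $\|E_0\|_2\le\|R\|_2\le\zeta$, iterating over the $m$ intervals proves the proposition. \qed

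\section{Failure of the limit without thresholds or noise}\label{app:fail}

We prove Proposition \ref{prop:fail}. Let $d=1$, let $x$ be uniform on $[1,2]$, and let $y=2$. Use the Huber loss, for which $\partial_2\cL(y,u)=\max(-1,\min(1,u-y))$. Let $w_1^0(c')$ be uniform on $\{1,2\}$. Let $w_2^0(c,c')=2$ if $w_1^0(c')=1$, and $w_2^0(c,c')=-1$ otherwise. Let $w_3^0=1$, and let all initial biases vanish. Since $w_2^0$ is a function of the first-layer weight, this initialization has the form required in \cite{Ngu19}.

In the finite network, all neurons of the second layer remain identical. Initially $H_2(x)=\bar s\,x$, where $\bar s$ is the average of $n_1$ independent variables uniform on $\{-2,2\}$. The events $\{-\frac14\le\bar s<0\}$ and $\{0<\bar s\le\frac14\}$ each have probability tending to $1/2$.

As long as all parameters lie in $[-3,3]$, each of them moves by at most $C\alpha$ per step. So there is an absolute constant $t_0>0$ such that, on both events, for $k\le t_0/\alpha$ and $x\in[1,2]$,
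\[
\phi_1(x,i)\ge\tfrac12\ \text{ for all }i,\qquad w_3\ge\tfrac12,\qquad\hat y(x)\le1 .
\]
During these steps $\partial_2\cL=-1$, so the output bias equals $k\alpha$.

On the first event, the second layer is inactive on every input. Only the output bias moves, and $\hat y(x;\bW^k)=k\alpha$.

On the second event, we show by induction that $H_2>0$ on $[1,2]$. If this holds at step $k$, each weight $w_2(j,i)$ increases by $\alpha w_3\phi_1(x^k,i)\ge\alpha/4$, and $b_2$ does not decrease. The change in $\phi_1(x,i)$ has the sign of the old weight $w_2(j,i)$. Hence $H_2(x)$ increases by at least $\alpha/8$ for every $x\in[1,2]$, which closes the induction. It follows that $\hat y(x;\bW^k)\ge\frac{17}{16}k\alpha$.

At $k=\lfloor t_0/\alpha\rfloor$, the values of $\E_\cP\,\hat y$ on the two events differ by at least $t_0/16-o(1)$. So there is no deterministic limit. \qed

\begin{thebibliography}{FLYZ21}

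\bibitem[AD26]{AD26} F.~Altrock and S.~Dereich, \emph{Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds}, arXiv:2612.28452 (2026).

\bibitem[AOY19]{AOY19} D.~Ara\'ujo, R.~I.~Oliveira and D.~Yukimura, \emph{A mean-field limit for certain deep neural networks}, arXiv:1906.00193 (2019).

\bibitem[BY82]{BY82} M.~T.~Barlow and M.~Yor, \emph{Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times}, J. Funct. Anal. \textbf{49} (1982).

\bibitem[CB18]{CB18} L.~Chizat and F.~Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS, 2018.

\bibitem[CLL13]{CLL13} T.~Cass, C.~Litterer and T.~Lyons, \emph{Integrability and tail estimates for Gaussian rough differential equations}, Ann. Probab. \textbf{41} (2013).

\bibitem[Dav07]{Dav07} A.~M.~Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. (2007).

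\bibitem[DHL18]{DHL18} S.~S.~Du, W.~Hu and J.~D.~Lee, \emph{Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced}, NeurIPS, 2018.

\bibitem[EW20]{EW20} W.~E and S.~Wojtowytsch, \emph{On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics}, arXiv:2007.15623 (2020).

\bibitem[FLYZ21]{FLYZ21} C.~Fang, J.~D.~Lee, P.~Yang and T.~Zhang, \emph{Modeling from features: a mean-field framework for over-parameterized deep neural networks}, COLT, 2021.

\bibitem[MMN18]{MMN18} S.~Mei, A.~Montanari and P.-M.~Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018).

\bibitem[Ngu19]{Ngu19} P.-M.~Nguyen, \emph{Mean field limit of the learning dynamics of multilayer neural networks}, arXiv:1902.02880 (2019).

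\bibitem[NP23]{NP23} P.-M.~Nguyen and H.~T.~Pham, \emph{A rigorous framework for the mean field limit of multilayer neural networks}, Math. Stat. Learn. \textbf{6} (2023), 201--357.

\bibitem[PN21]{PN21} H.~T.~Pham and P.-M.~Nguyen, \emph{Limiting fluctuation and trajectorial stability of multilayer neural networks with mean field training}, NeurIPS, 2021.

\bibitem[RY99]{RY99} D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

\bibitem[RZG23]{RZG23} Y.~Ren, M.~Zhou and R.~Ge, \emph{Depth separation with multilayer mean-field networks}, arXiv:2304.01063 (2023).

\bibitem[SS19]{SS19} J.~Sirignano and K.~Spiliopoulos, \emph{Mean field analysis of deep neural networks}, arXiv:1903.04440 (2019).

\bibitem[Szn91]{Szn91} A.-S.~Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. \textbf{1464}, Springer, 1991.

\bibitem[Woj20]{Woj20} S.~Wojtowytsch, \emph{On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime}, arXiv:2005.13530 (2020).

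\bibitem[YH21]{YH21} G.~Yang and E.~J.~Hu, \emph{Tensor programs IV: feature learning in infinite-width neural networks}, ICML, 2021.

\bibitem[Zvo74]{Zvo74} A.~K.~Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Math. USSR-Sb. \textbf{22} (1974).

\end{thebibliography}
\end{document}
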